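\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Size-Aware Dispatching to\\ Any Number of Identical Fluid Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the size-aware fluid dispatching problem of Xie, Hyyti\"a and Righter
for any number of identical FCFS servers, any load below one, and any
continuous job-size distribution with finite mean. The optimal path is unique
up to relabeling the servers. Along it the size thresholds never decrease, and
the normalized backlog vector is nondecreasing in the majorization order. This
proves their two-server conjecture and extends it to $n$ servers.

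We also show that the value function equals the minimum of an explicit convex
quadratic program over measures, whose solutions give the optimal thresholds.
For two servers we obtain the optimal policy and its cost in terms of a single
integral.
\end{abstract}

\section{Introduction}

A dispatcher that sees job sizes and server backlogs can reduce the mean
latency of parallel FCFS (first-come first-served) queues by keeping some
queues short and reserving them for small jobs. How much imbalance to create,
and when, is a hard control problem \cite{toomuch,towards}.

Xie, Hyyti\"a and Righter \cite{XHR} introduced a fluid version of this
problem. They showed that shorter jobs should go to shorter queues and that
optimal paths are scale-free. For two servers they showed that the relative
imbalance is monotone along an optimal path, conjectured that it increases,
and found a policy that is optimal in the heavy-traffic limit. Optimal
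size-aware paths at a fixed load were obtained numerically, and extending the
two-server results to more servers was left open.

We consider the same model with $n\ge2$ identical servers, any load $\rho<1$,
and any continuous size distribution with finite mean. Our contributions are:
\begin{enumerate}
\item We prove that on an optimal path the total backlog of the $k$ shortest
queues is convex in time, for every $k$, so that no size threshold ever
decreases (Proposition~\ref{p:mono}). The conjecture of \cite{XHR} follows, in
a form valid for all $n$ (Corollary~\ref{c:major}).
\item We reduce the control problem exactly to a convex quadratic program over
measures, and prove that the optimal path is unique up to relabeling
(Proposition~\ref{p:qp}). A finite program of size polynomial in $n$ and
$1/\varepsilon$ gives a policy with additive error $\varepsilon T^2$, where $T$
is an explicit bound on the emptying time (Proposition~\ref{p:finite}).
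\item For two servers we give the optimal feedback rule and the value function
explicitly (Proposition~\ref{p:two}).
\item We extend the convex-order comparison and the heavy-traffic limit to $n$
servers (Corollary~\ref{c:cons}). We also show that our thresholds are
asymptotically optimal for clearing large backlogs under Poisson arrivals
(Proposition~\ref{p:stoch}).
\end{enumerate}

The idea behind the convex program is to let each server process its share of
the input in whatever order it prefers. This relaxation turns out to gain
nothing, because when all thresholds rise together the arrival order is the
preferred order of every server at once.

\section{Related Work}

When only job sizes are observed, Size-Interval Task Assignment (SITA)
\cite{sita} is optimal \cite{feng}. When backlogs are observed as well, the
stochastic problem has been studied numerically \cite{towards} and through
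heuristics such as \textsc{Dice} \cite{dice}. The CARD policy \cite{card} is
optimal for steady-state mean delay in heavy traffic. Our results concern the
transient cost at a fixed load, and the closest work is \cite{XHR}. The model
is theirs, and the first step of Lemma~\ref{l:plan} is a form of their
short-to-short rule.

Several of our tools are classical. The best order at a single server is given
by Smith's ratio rule \cite{smith}. Convex quadratic relaxations built on this
rule are used for approximation algorithms by Skutella \cite{skutella}, and we
write its cost as a squared $L^2$ norm following Cole et al.\ \cite{cole}. Our
comparison of couplings is a rearrangement argument of the kind in
\cite{lorentz,tchen}. What is new here is that the resulting relaxation is
exact for FCFS dispatching. The passage from a fluid optimum to an
asymptotically optimal stochastic policy follows a standard pattern; see,
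e.g., \cite{bauerle,maglaras}.

\section{Fluid Dispatching Model}

We choose the time unit so that each server works at rate $1$. Job sizes $X>0$
have a continuous CDF $F$ and $\E[X]=1$. Both jobs and work arrive at rate
$R=n\rho\in(0,n)$. A policy sends a measurable fraction $p_i(t,x)$ of the
size-$x$ jobs arriving at time $t$ to server $i$. This gives server $i$ the job
rate $\lambda_i=R\,\E[p_i(t,X)]$ and the load $r_i=R\,\E[Xp_i(t,X)]$. Its
backlog $u_i\ge0$ satisfies
\[
\dot u_i=r_i+\iota_i-1,
\]
where the idle rate $\iota_i\in[0,1]$ vanishes when $u_i>0$. The value function
$V(\bu)$ is the infimum of $\int_0^\infty\sum_i\lambda_iu_i\,dt$ over policies
started from $\bu$. In \cite{XHR} the service rate is $1/n$, so the value
function there is $v=nV$.

Unlike \cite{XHR}, we list backlogs in increasing order,
$u_1\le\dots\le u_n$. We write
\[
S_k=u_1+\dots+u_k,\qquad d_k=u_{k+1}-u_k,\qquad
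T=\frac{S_n(0)}{\min\{1,n-R\}},
\]
with $u_0=S_0=0$, and assume $S_n(0)>0$. Let $j(t)$ be the number of empty
queues, and let $\tau$ be the first time at which $j\ge R$. From time $\tau$ on,
the empty servers can take all arrivals at no cost.

Let $g(h)=R\,\E[X\one(X\le h)]$, and let $g^{-1}(z)$ be the least
$h\in[0,\infty]$ with $g(h)=z$. Let $G(z)$ be the largest job rate of a subflow
whose load is at most $z$. If $p$ is such a subflow and $\theta\ge0$, then
$R\,\E[p(X)]\le\theta z+R\,\E[(1-\theta X)^+]$. For $\theta>0$, equality holds
exactly when $p(X)=\one(X\le1/\theta)$ a.s.\ and $z=g(1/\theta)$. It follows that
$G(g(h))=RF(h)$, that $G(z)=R$ for $z\ge R$, and that
\begin{equation}\label{e:G}
G(z)=\inf_{\theta\ge0}\bigl\{\theta z+R\,\E[(1-\theta X)^+]\bigr\},
\end{equation}
where $\theta$ attains the infimum for $z=g(1/\theta)$. The function $G$ is
continuous and concave. On $[0,R]$ it is strictly increasing and strictly
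concave. We put $\Psi=R-G$.

A \emph{plan} is a measurable function $z=(z_1,\dots,z_n)$ on $[0,T]$ with
\[
0=z_0\le z_1\le\dots\le z_n,\qquad R\le z_n\le R+n.
\]
Here $z_k$ is the input to servers $1,\dots,k$, counting idleness as input. The
path of a plan is defined by $\dot S_k=z_k-k$ and $u_i=S_i-S_{i-1}$. Its cost is
\begin{equation}\label{e:J}
J(z)=\int_0^T\sum_{i=1}^nu_i\,[G(z_i)-G(z_{i-1})]\,dt
=\int_0^T\sum_{k=0}^{n-1}d_k\,\Psi(z_k)\,dt .
\end{equation}
A plan is \emph{feasible} if all $u_i\ge0$ throughout, and \emph{sorted} if
$0\le u_1\le\dots\le u_n$ throughout.

The \emph{threshold policy} of a plan sends sizes in $(h_{i-1}(t),h_i(t)]$ to
server $i$, where
\begin{equation}\label{e:h}
h_k(t)=g^{-1}\bigl(\min\{z_k(t),R\}\bigr),
\end{equation}
and we take $z_k=k$ after time $T$. Server $i$ then has job rate
$G(z_i)-G(z_{i-1})$ and load at most $z_i-z_{i-1}$. If the plan is feasible, the
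actual backlogs are therefore at most the planned ones, and the policy costs
at most $J(z)$ on $[0,T]$.

\begin{lemma}[Reduction to plans]\label{l:plan}
An optimal policy exists. The value $V(\bu)$ equals the minimum of $J$ over
feasible plans, and also the least cost that a policy can incur on $[0,T]$. The
ordered backlogs of any optimal policy form the path of a sorted plan with
$J(z)=V(\bu)$. For this plan:
\begin{enumerate}
\item[(a)] at almost every time with $d_k>0$, the $k$ shortest queues receive
exactly the jobs of size at most $h_k$;
\item[(b)] $z_n=\max\{R,j\}$ a.e., and $u_i(t)=(u_i(\tau)-(t-\tau))^+$ for
$t\ge\tau$;
\item[(c)] $S_n$ is convex and $S_n(T)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_T$ be the infimum of the cost on $[0,T]$. Take any policy and order its
backlogs at each instant. At almost every time, queues with equal backlogs
have equal derivatives. Hence $z_k:=\dot S_k+k$ is the sum of $r_i+\iota_i$ over
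the $k$ shortest queues, and $z$ is a sorted plan. The total job rate $L_k$ of
these queues is at most $G(z_k)$, so the cost rate satisfies
\begin{equation}\label{e:sort}
\sum_{k=0}^{n-1}d_k(R-L_k)\ \ge\ \sum_{k=0}^{n-1}d_k\Psi(z_k).
\end{equation}
Together with the threshold construction, this shows that $V_T$ is the infimum
of $J$ over sorted plans, and also over feasible plans.

A minimizing sequence of sorted plans has a subsequence along which $z$
converges weakly in $L^2$ and the $d_k$ converge uniformly. For the limiting
$d_k\ge0$, the last integral in \eqref{e:J} is convex and continuous in $z$,
hence weakly lower semicontinuous. So $V_T$ is attained.

Consider any policy attaining $V_T$. Equality holds a.e.\ in \eqref{e:sort}, so
$L_k=G(z_k)$ when $d_k>0$. This is (a). At almost every time with $0<j<n$ we have
$z_j=j$ and $d_j>0$, so the empty queues receive load $\min\{j,R\}$. The total
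idle rate is then $(j-R)^+$, and $z_n=\max\{R,j\}$. The same is clear if $j=0$ or
$j=n$. Thus $\dot S_n\le-\min\{1,n-R\}$ while $S_n>0$, and $S_n(T)=0$. It follows
that $V=V_T$, and that every optimal policy attains $V_T$.

Finally, an optimal policy incurs no cost after $\tau$, so nonempty queues then
receive nothing. This completes (b). In particular $z_n$ equals $R$ before
$\tau$ and equals the nondecreasing function $j\ge R$ afterwards, which gives (c).
\end{proof}

\section{Analysis with $n$ Servers}

\subsection{Monotone thresholds}

We begin with an operation that flattens the humps of all the $S_k$ at once.
Treating them together preserves the constraints $z_k\le z_{k+1}$.

Let $z$ be a sorted plan with $S_n$ convex. Fix $[a,b]\subset[0,T]$ and a level
$\zeta>0$. For $t\in[a,b]$ and $0\le k\le n$, put
\[
Y_k(t)=S_k(t)+(k-\zeta)t,\qquad
\eta_k(t)=Y_k(t)-\max\Bigl\{\min_{[a,t]}Y_k,\ \min_{[t,b]}Y_k\Bigr\}.
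\]
Each $\eta_k$ is nonnegative and Lipschitz, and vanishes at $a$ and $b$. We
extend it by zero. If $S_k$ is convex then $\eta_k\equiv0$, so in particular
$\eta_0=\eta_n=0$. Set also $\eta_{-1}=\eta_{n+1}=0$. For a supergradient
$\theta$ of $G$ at $\zeta$, let
\[
B(s)=G(\zeta)+\theta(s-\zeta)-G(s)\ge0 .
\]

\begin{lemma}[Flattening]\label{l:flat}
The functions $\tilde z_k=z_k-\dot\eta_k$ form a plan with path
$\tilde S_k=S_k-\eta_k$, and
\begin{equation}\label{e:gain}
J(z)-J(\tilde z)=\sum_{k=1}^{n-1}\int_{\{\eta_k>0\}}d_kB(z_k)\,dt
+\sum_{k=0}^{n}\int_{\{\eta_k=0\}}(\eta_{k-1}+\eta_{k+1})B(z_k)\,dt .
\end{equation}
Every term on the right is nonnegative.
\end{lemma}

\begin{proof}
Where $\eta_k>0$, both running minima are locally constant, so
$\tilde z_k=\zeta$. Almost everywhere on $\{\eta_k=0\}$ we have $\tilde z_k=z_k$.

We check that $\tilde z_k\le\tilde z_{k+1}$ at almost every $t\in(a,b)$. Suppose
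$\tilde z_{k+1}(t)<\zeta$. Then $\eta_{k+1}(t)=0$ and $\dot Y_{k+1}(t)<0$, so
$Y_{k+1}(t)=\min_{[a,t]}Y_{k+1}$. Since $Y_k-Y_{k+1}$ is nonincreasing, also
$Y_k(t)=\min_{[a,t]}Y_k$. Thus $\eta_k(t)=0$, and neither coordinate has changed.
If $\tilde z_k(t)>\zeta$, the symmetric argument on $[t,b]$ gives the same
conclusion. In the remaining case $\tilde z_k\le\zeta\le\tilde z_{k+1}$. As
$\tilde z_0=0$ and $\tilde z_n=z_n$, we conclude that $\tilde z$ is a plan.

For the cost, substitute
\[
G(z_i)-G(z_{i-1})=\theta(\dot u_i+1)+B(z_{i-1})-B(z_i)
\]
into \eqref{e:J}. The first term contributes
$\frac\theta2[\sum_iu_i^2]_0^T+\theta\int_0^TS_n\,dt$, which is the same for both
plans. The rest is $\int_0^T\sum_{k=0}^nd_kB(z_k)\,dt$, where $d_n:=-u_n$. On
$\{\eta_k>0\}$ we have $B(\tilde z_k)=0$. On $\{\eta_k=0\}$ we have
$B(\tilde z_k)=B(z_k)$ and $d_k-\tilde d_k=\eta_{k-1}+\eta_{k+1}$. This gives
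\eqref{e:gain}.
\end{proof}

\begin{prop}[Thresholds never decrease]\label{p:mono}
Under every optimal policy, each $S_k$ is convex and nonincreasing in time.
Equivalently, each $z_k$ is nondecreasing (after a change on a null set) and
$z_k\le k$. In particular, every threshold $h_k$ is nondecreasing in time.
\end{prop}

\begin{proof}
Let $z$ be the plan from Lemma~\ref{l:plan}. Suppose some $S_k$ is not convex,
and take the least such $k$. Then $1\le k\le n-1$.

There is an interval in which $S_k$ somewhere exceeds its chord $\ell$. Let
$t_0$ be the first maximizer of $S_k-\ell$ in that interval. Since $S_{k-1}$ is
convex and $S_{k-1}\le S_k$, we have $S_{k-1}(t_0)\le\ell(t_0)<S_k(t_0)$. Hence
$u_k(t_0)>0$. By the choice of $t_0$, the value $S_k(t_0)$ lies strictly above the
chord over $[t_0-\epsilon,t_0+\epsilon]$ for every small $\epsilon>0$. So there
are arbitrarily short intervals $(a,b)\ni t_0$ on which $S_k$ lies strictly above
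its chord over $[a,b]$. Take one that is short enough for $u_k$ to be positive
on it.

Let $\zeta$ be the average of $z_k$ over $[a,b]$. Since $z_k$ is not a.e.\
constant there, $\zeta>0$. Apply Lemma~\ref{l:flat}, choosing $\theta=0$ if
$\zeta\ge R$. Then $\eta_k>0$ on $(a,b)$, and $\eta_l\equiv0$ for $l<k$. The
backlogs $u_i$ with $i<k$ are unchanged. Those with $i\ge k$ are bounded away
from zero near $t_0$ and change by $O(b-a)$. So $\tilde z$ is feasible if $b-a$ is
small. By optimality, every term of \eqref{e:gain} then vanishes. The term with
index $k-1$ in the second sum gives
\[
B(z_{k-1})=0\quad\text{a.e.\ on }(a,b).
\]

If $\zeta<R$, strict concavity implies that $B$ vanishes only at $\zeta$. Then
$z_k\ge z_{k-1}=\zeta$ a.e.\ on $(a,b)$. As $z_k$ has average $\zeta$, it is a.e.\
constant there, a contradiction.

If $\zeta\ge R$, then $B=\Psi$, so $z_{k-1}\ge R$ a.e.\ on $(a,b)$. There we also
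have $j\le k-1$, so $z_{k-1}\ge z_j=j$. Lemma~\ref{l:plan}(b) now gives
$z_{k-1}=z_k=z_n$. Thus $S_k$ is convex on $(a,b)$ by Lemma~\ref{l:plan}(c), again
a contradiction.

Hence every $S_k$ is convex. It is nonincreasing because $S_k\ge0$ and $S_k(T)=0$.
\end{proof}

\begin{corollary}[Imbalance never decreases]\label{c:major}
Along every optimal path, each ratio $S_k/S_n$ is nonincreasing until the system
empties. That is, $\bu/S_n$ is nondecreasing in the majorization order.
\end{corollary}

\begin{proof}
Let $\nu_k=k-z_k=-\dot S_k$. We need $\nu_nS_k\le\nu_kS_n$ a.e. Since the backlogs
are ordered, whenever $j<n$ we have
\begin{equation}\label{e:share}
S_k\le\frac{(k-j)^+}{n-j}\,S_n .
\end{equation}
After $\tau$ we have $\nu_k=(k-j)^+$, so \eqref{e:share} is the required
inequality.

Let $t<\tau$. Then $\nu_n=n-R$, and $\nu_k(t)\ge(k-R)^+$ because
$z_k\le\min\{k,R\}$. Since $j(\tau)\ge R$, \eqref{e:share} gives
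$S_k(\tau)\le\nu_k(t)S_n(\tau)/(n-R)$, and this also holds if $j(\tau)=n$. By
convexity,
\[
S_k(t)\le\nu_k(t)(\tau-t)+S_k(\tau)
\le\nu_k(t)\Bigl[\tau-t+\frac{S_n(\tau)}{n-R}\Bigr]
=\frac{\nu_k(t)S_n(t)}{n-R}.\qedhere
\]
\end{proof}

For $n=2$ the relative imbalance is $1-2S_1/S_2$, so Corollary~\ref{c:major}
contains the conjecture in \cite[Section~5]{XHR}.

\subsection{The value function as a convex program}

We now record only how long each vector $z$ is used, and forget when it is
used. Let
\[
Z=\{z:\ 0=z_0\le z_1\le\dots\le z_n,\ \ z_n\ge R,\ \ z_k\le k\text{ for all }k\}.
\]
Let $\mathcal M$ be the set of Borel measures $\mu$ on $Z$ such that
\[
\mu(Z)=T,\qquad \int(k-z_k)\,d\mu=S_k(0)\quad(1\le k\le n).
\]
From now on, write $r_i(z)=z_i-z_{i-1}$ and $\lambda_i(z)=G(z_i)-G(z_{i-1})$.
Define
\begin{equation}\label{e:Q}
Q(\mu)=\sum_{i=1}^n\Bigl[u_i(0)\int\lambda_i\,d\mu
+\frac12\iint\min\{r_i(z)\lambda_i(\bar z),\,r_i(\bar z)\lambda_i(z)\}\,
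\mu(dz)\,\mu(d\bar z)\Bigr]-\frac{RT^2}2 .
\end{equation}

Let $m_i(z)=\lambda_i/r_i$ be the slope of the chord of $G$ over $[z_{i-1},z_i]$.
If $r_i=0$, we take the right derivative of $G$ instead, with the convention
$0\cdot\infty=0$. By concavity, $m_i$ is nonincreasing in $z$ and
$m_i\ge m_{i+1}$. The double integral in \eqref{e:Q} equals
\begin{equation}\label{e:M}
\int_0^\infty M_i(\theta)^2\,d\theta,\qquad\text{where }
M_i(\theta)=\int r_i\,\one(m_i>\theta)\,d\mu .
\end{equation}
Since $M_i$ is linear in $\mu$, the functional $Q$ is convex.

Consider a plan with values in $Z$ whose path ends at the origin. Its
\emph{occupation measure} $\mu$, the image of Lebesgue measure on $[0,T]$ under
$z$, belongs to $\mathcal M$. Since $u_i(t)=u_i(0)-t+\int_0^tr_i\,ds$,
\[
J(z)=\sum_i\Bigl[u_i(0)\int_0^T\lambda_i\,dt
+\iint_{s<t}r_i(z(s))\,\lambda_i(z(t))\,ds\,dt\Bigr]-\frac{RT^2}2 .
\]
Therefore
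\begin{equation}\label{e:smith}
J(z)\ge Q(\mu),\quad\text{with equality if $z$ is nondecreasing.}
\end{equation}
Indeed, in that case each $m_i(z(t))$ is nonincreasing in $t$, so every server
receives its work in the order of Smith's rule.

Conversely, for $\mu\in\mathcal M$, let $z_k^\mu$ be the nondecreasing
right-continuous function on $[0,T]$ that has the same distribution as $z_k$
under $\mu$. Quantiles preserve order, so $z^\mu$ is a nondecreasing plan with
values in $Z$. Its path ends at the origin.

\begin{lemma}[Rearrangement]\label{l:rearr}
For every $\mu\in\mathcal M$, we have $J(z^\mu)\le Q(\mu)$.
\end{lemma}

\begin{proof}
Let $\tilde\mu$ be the occupation measure of $z^\mu$, so that
$J(z^\mu)=Q(\tilde\mu)$. It has the same one-dimensional marginals as $\mu$, so
the linear terms in \eqref{e:Q} agree. Fix $i$, and let $M$ and $\tilde M$ be the
functions in \eqref{e:M} for the two measures. With $H(s)=G(s)-\theta s$ on
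$[0,n]$,
\[
\int_\theta^\infty M=\int\bigl(H(z_i)-H(z_{i-1})\bigr)^+d\mu
=\int_{\mathbb R}\mu(z_{i-1}\notin I_y,\ z_i\in I_y)\,dy ,
\]
where $I_y=\{H>y\}$ is an interval by concavity. If $I_y$ is nonempty, let $D_y$
be the set of points to its left. Because $z_{i-1}\le z_i$, the last integrand is
\[
\mu(z_{i-1}\in D_y,\ z_i\in D_y\cup I_y)-\mu(z_i\in D_y).
\]
The first term is at most the smaller of its two marginal masses. The measure
$\tilde\mu$ attains this bound, since for $z^\mu$ both events are initial segments
of $[0,T]$. The second term depends only on a marginal.

Thus $\int_\theta^\infty M\le\int_\theta^\infty\tilde M$. At $\theta=0$ both sides
equal $\int\lambda_i\,d\mu$, so $\int_0^\theta(M-\tilde M)\ge0$ for all $\theta$.
The function $\tilde M$ is nonnegative, nonincreasing and integrable, so it is a
mixture of indicators of intervals $[0,\theta)$. Consequently
\[
\int M^2-\int\tilde M^2\ \ge\ 2\int\tilde M\,(M-\tilde M)\ \ge\ 0.\qedhere
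\]
\end{proof}

The definition of $\mathcal M$ does not force the backlogs of $z^\mu$ to be
nonnegative. The next result shows that the relaxation is nevertheless exact.

\begin{prop}[Exact convex program]\label{p:qp}
For every initial state,
\[
V(\bu)=\min_{\mu\in\mathcal M}Q(\mu).
\]
For every minimizer $\mu$, the threshold policy of $z^\mu$ is optimal. All
minimizers give the same thresholds, and all optimal policies have the same
path of ordered backlogs.
\end{prop}

\begin{proof}
\emph{The value.} Let $\mathcal P$ be the set of nondecreasing plans, feasible or
not, that take values in $Z$ and end at the origin. By \eqref{e:smith} and
Lemma~\ref{l:rearr}, $\inf_{\mathcal M}Q=\inf_{\mathcal P}J$. By
Proposition~\ref{p:mono}, the plan of an optimal policy lies in $\mathcal P$, so
this infimum is at most $V(\bu)$.

By Helly's selection theorem $\mathcal P$ is compact in $L^1$, and $J$ is
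continuous on it. Among the minimizers of $J$ on $\mathcal P$, choose $z$ to
minimize $K=\sum_k\int_0^TS_k\,dt$. It suffices to show that $z$ is sorted, for
then $J(z)\ge V(\bu)$.

We have $d_0(t)=\int_t^T(1-z_1)\,ds\ge0$. Suppose that, for some $1\le k<n$, the
set $\{d_k<0\}$ has a component $(a,b)$. Since $d_k(0)\ge0$ and $d_k(T)=0$, the
function $\Delta=-d_k/2$ vanishes at $a$ and $b$. Form $\hat z$ by replacing $z_k$
with $(z_{k-1}+z_{k+1})/2$ on $(a,b)$. This plan takes values in $Z$. On $(a,b)$ it
lowers $S_k$ by $\Delta$, which replaces $u_k$ and $u_{k+1}$ by their average. The
rest of the path is unchanged. Using $m_k\ge m_{k+1}$ and
$r_k-r_{k+1}=2\dot\Delta$, we get
\[
J(z)-J(\hat z)=\int_a^b\Delta\,(\lambda_k-\lambda_{k+1})\,dt
\ge\int_a^b2m_{k+1}\Delta\dot\Delta\,dt
=\int_0^\infty\Delta(t_\theta)^2\,d\theta\ge0 .
\]
Here $t_\theta\in[a,b]$ is the end of the initial segment of $(a,b)$ on which
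$m_{k+1}>\theta$. Fubini's theorem applies because $m_{k+1}|r_k-r_{k+1}|\le R$.

Now rearrange each coordinate of $\hat z$ increasingly. The result lies in
$\mathcal P$. By \eqref{e:smith} and Lemma~\ref{l:rearr}, its cost is at most
$J(\hat z)$. Increasing rearrangement raises no value $S_l(t)$, so we have found a
minimizer with smaller $K$. This contradiction proves the formula for $V$.

\emph{Uniqueness.} Let $z$ and $\bar z$ be right-continuous minimizers of $J$ on
$\mathcal P$, and mark the quantities of $\bar z$ with bars. Their occupation
measures both minimize $Q$. The squared norm in \eqref{e:M} is strictly convex,
so $M_i=\bar M_i$ a.e., and hence on all of $[0,\infty)$ by right continuity. We
show by induction on $k$ that $\min\{z_k,R\}=\min\{\bar z_k,R\}$ on $[0,T)$. This
is trivial for $k=0$.

Assume it for $k-1$. Let $t^*$ be the common time at which $z_{k-1}$ and
$\bar z_{k-1}$ reach $R$, with $t^*=T$ if they never do. The claim is clear from
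$t^*$ on. Before $t^*$ we have $z_{k-1}=\bar z_{k-1}<R$. The slopes $m_k$ and
$\bar m_k$ are positive before $t^*$ and zero afterwards. Hence
$w(t)=\int_0^tr_k\,ds$ satisfies
\[
w(t^*)=M_k(0)=\bar M_k(0)=\bar w(t^*).
\]
Suppose $w>\bar w$ somewhere in $(0,t^*)$. The difference must return to zero, so
there is $t<t^*$ with $w(t)>\bar w(t)$ and $z_k(t)<\bar z_k(t)$. The two chords at
time $t$ have the same left endpoint, which is below $R$. By strict concavity we
can choose $\theta$ with $\bar m_k(t)<\theta<m_k(t)$. Both slopes are
nonincreasing in time, so
\[
M_k(\theta)\ge w(t)>\bar w(t)\ge\bar M_k(\theta),
\]
a contradiction. By symmetry $w=\bar w$ on $[0,t^*]$, which completes the
induction.

Thus all minimizers in $\mathcal P$ have the same thresholds \eqref{e:h}. They
include $z^\mu$ for every minimizer $\mu$ of $Q$. They also include the plan of
every optimal policy, whose threshold policy is optimal. Finally, the plan of
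an optimal policy has $z_k\le R$ before $\tau$. So the thresholds determine its
path up to $\tau$, and Lemma~\ref{l:plan}(b) determines the rest.
\end{proof}

The program involves $\mu$ only through the marginals of the pairs
$(z_{i-1},z_i)$. We can therefore discretize it without the exponential growth
in $n$ that comes with a grid on the state space. The details are in the
appendix.

\begin{prop}[Computation]\label{p:finite}
For every $\varepsilon\in(0,1)$ there is a convex quadratic program whose solution
gives a threshold policy of cost at most $V(\bu)+\varepsilon T^2$. It is built
explicitly from $\bu$, $R$ and finitely many values of $G$. Its numbers of
variables and linear constraints are bounded by a polynomial in $n$ and
$1/\varepsilon$ that does not depend on $F$ or $\rho$.
\end{prop}

\subsection{Variability, heavy traffic and the stochastic system}

We next extend two results of \cite{XHR} from two servers to $n$.

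\begin{corollary}\label{c:cons}
(a) If two continuous size distributions with mean one satisfy $X\ge_{cx}Y$, then
$V_X\le V_Y$.

(b) If $R>n-1$, then
\[
0\le V(\bu)-\frac{\Psi(n-1)\,S_n(0)^2}{2(n-R)}\le R\,S_n(0)\,u_{n-1}(0).
\]
\end{corollary}

\begin{proof}
(a) The function $(1-\theta x)^+$ is convex in $x$, so $G_X\ge G_Y$ by
\eqref{e:G}. By \eqref{e:J}, no sorted plan costs more under $X$ than under $Y$.

(b) On the optimal path $z_k\le k$, so the cost rate is at least
\[
\sum_{k=0}^{n-1}d_k\Psi(k)=\sum_{i=1}^nu_i[G(i)-G(i-1)]\ge\Psi(n-1)S_n .
\]
Also $\dot S_n=R-n$ until the system empties, which gives the lower bound. For the
upper bound, use the feasible plan with $z_n=R$ and $z_k=\min\{k,j\}$ for $k<n$. It
empties the $n-1$ shortest queues by time $u_{n-1}(0)$, at a cost rate of at most
$RS_n(0)$. Afterwards its cost rate is $\Psi(n-1)S_n$.
\end{proof}

In the units of \cite{XHR}, part (b) gives
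$(1-\rho)v(\bu)\to\frac n2(1-F(h))S_n(0)^2$ as $\rho\to1$, where
$\E[X\one(X>h)]=1/n$. For $n=2$ this is the constant that follows from the
path-cost integral in \cite[Section~5]{XHR}; the limit displayed in their
Proposition~3 has an extra factor of $2$.

Now let jobs with i.i.d.\ sizes arrive as a Poisson process of rate $R$, and start
from backlogs $N\bu$. Let $C_N$ be the total waiting time of the jobs that arrive
in $[0,NT]$. We prove the following in the appendix.

\begin{prop}[Large backlogs]\label{p:stoch}
Almost surely, $\liminf_{N\to\infty}C_N/N^2\ge V(\bu)$ for every sequence of
assignments of jobs to servers, even if they use knowledge of future arrivals.
Under the optimal fluid thresholds $h_k(t/N)$, we have $C_N/N^2\to V(\bu)$ almost
surely.
\end{prop}

\section{Optimal Paths with Two Servers}

For $n=2$ we use the coordinates of \cite{XHR}: the total backlog $x=u_1+u_2$ and
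the imbalance $y=u_2-u_1$. We describe the control by the reciprocal threshold
$\theta=1/h_1$. If $\rho<1/2$, let $\theta_*=0$. Otherwise let $\theta_*$ be the
largest $\theta\ge0$ with $g(1/\theta)=1$. Put $\beta=\rho/(1-\rho)$ and
\[
\varphi(\theta)=\E|1-\theta X|,\qquad
A(\theta)=\frac1{\varphi(\theta_*)}
+\frac1\beta\int_{\theta_*}^\theta\frac{ds}{\varphi(s)^2}.
\]
Since $\varphi>0$ and $\varphi(\theta)\sim\theta$ as $\theta\to\infty$, the value
$A(\infty)$ is finite.

\begin{prop}[Explicit solution]\label{p:two}
For $0<y\le x$, the equation
\begin{equation}\label{e:fb}
\varphi(\theta)A(\theta)=x/y
\end{equation}
has a unique root $\theta\ge\theta_*$. For $y=0$, set $\theta=\infty$. The optimal
policy sends the jobs of size at most $1/\theta$ to the short queue, and
\begin{equation}\label{e:V2}
V=\frac14\Bigl[\beta x^2\Bigl(1-\frac1{A(\theta)}\Bigr)-\theta y^2\Bigr],
\end{equation}
where $\theta y^2=0$ if $y=0$. While both queues are nonempty, $y/x$ is strictly
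increasing in time, and $y\,\E|1-X/h_1|$ is constant for $t>0$. The short queue
empties strictly before the long one.
\end{prop}

\begin{proof}
We have $\varphi(\theta)=\theta-1+2\E[(1-\theta X)^+]$. Hence
$\varphi'(\theta)=1-g(1/\theta)/\rho$, which is continuous and nondecreasing. Let
$\kappa=\varphi A$. Then $\kappa(\theta_*)=1$, $\kappa(\infty)=\infty$, and
\[
\kappa'=\varphi'A+\frac1{\beta\varphi},\qquad d\kappa'=A\,d\varphi' .
\]
If $\rho<1/2$, then $\kappa'(\theta_*)=1/\beta-1>0$. If $\rho\ge1/2$, then
$\varphi'(\theta_*)=-1/\beta$, so $\kappa'(\theta_*)=0$, and
$\varphi'(\theta)>\varphi'(\theta_*)$ for $\theta>\theta_*$. In both cases
$\kappa'>0$ on $(\theta_*,\infty)$. So \eqref{e:fb} has a unique root, and
\[
x=CA(\theta),\qquad y=C/\varphi(\theta)
\]
define continuously differentiable coordinates $(C,\theta)$ on the cone $0<y<x$.

Let $W=\frac14[\beta x(x-C)-\theta y^2]$, which is the right side of
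\eqref{e:V2}. Since $\beta(C\,dx-x\,dC)=\beta C^2A'\,d\theta=y^2d\theta$,
differentiation gives
\[
W_x=\beta(x-C)/2,\qquad W_y=-\theta y/2 .
\]
These derivatives extend continuously to the closed cone, with $\theta y=C$ at
$y=0$. So the chain rule applies along any sorted plan.

While $z_2=R$, we have $\dot x=R-2=-R/\beta$ and $\dot y=R-2z_1$, and the cost rate
is $c=\frac12[Rx+(R-2G(z_1))y]$. Using $C=y\varphi(\theta)$ and \eqref{e:G},
\begin{equation}\label{e:hjb}
c+\dot W=y\bigl\{\theta z_1+R\,\E[(1-\theta X)^+]-G(z_1)\bigr\}\ge0,
\end{equation}
with equality for $z_1=g(1/\theta)$. At $y=0$, the middle expression is replaced
by its limit $Cz_1$.

We check that $W=0$ at time $\tau$. If $\rho>1/2$, then $x=0$ at that time.
Otherwise $y=x$, so $W=\frac14x^2[\beta(1-\varphi(\theta_*))-\theta_*]$. For
$\rho<1/2$ this vanishes because $\theta_*=0$. For $\rho=1/2$ it vanishes because
$\beta=1$ and $\theta_*X\le1$ a.s. Integrating \eqref{e:hjb} along the optimal plan
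over $[0,\tau]$ now gives $V\ge W$.

To attain this bound, keep $C$ fixed and define $\theta(t)$ by
$CA(\theta(t))=x(0)-(2-R)t$ until $\theta$ reaches $\theta_*$. Then
$\dot\theta=-R\varphi^2/C$, so $\dot y=R\varphi'=R-2g(1/\theta)$. This is therefore a
path of the stated rule. Along it $y/x=1/\kappa(\theta)$ increases strictly, and it
reaches $y=x=C/\varphi(\theta_*)>0$ in finite time. If $\rho>1/2$, continue with
$z_1=g(1/\theta_*)=1$ until $x=0$. Equality holds in \eqref{e:hjb} throughout, so
$V=W$. The path is the only optimal one by Proposition~\ref{p:qp}.
\end{proof}

The conservation of $C$ is the classical Beltrami identity for the variational
problem in \cite{XHR}, and \eqref{e:hjb} shows that this extremal is a global
minimum. Two qualitative facts follow. A straight segment to the origin is never
optimal while both queues are nonempty. Also, from a balanced state the threshold
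starts at zero, so one queue initially drains at full speed, as was observed
numerically in \cite{XHR}.

\section{Numerical Examples}

Let $n=2$ and $\rho\ge1/2$, and let $X$ be uniform on $[0,2]$. Then
$\theta_*=\sqrt{\rho/2}$, and $\varphi(\theta)=\theta-1+1/(2\theta)$ for
$\theta\ge1/2$. With $s=\sqrt{2\rho}-1$, integration gives
\[
A(\infty)=\frac{2(1+s)}{1+s^2}
+\frac1\beta\Bigl(\pi-2\arctan s+\frac2{1+s^2}\Bigr).
\]
From a balanced state, Least-Work-Left (LWL) costs $\beta x^2/4$. The optimal
policy therefore saves exactly the fraction $1/A(\infty)$ of this cost, which is
$1/(4+\pi)$ at $\rho=1/2$.

The table compares the optimum with the Most-Work-Left (MWL) policy of
\cite{XHR}, which is the plan used in the proof of Corollary~\ref{c:cons}(b).
Entries are costs from a balanced state, relative to LWL.
\begin{center}
\begin{tabular}{l|cccc}
$\rho$ & $0.5$ & $0.7$ & $0.9$ & $\to1$\\ \hline
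Optimal & $0.86$ & $0.77$ & $0.65$ & $2-\sqrt2$\\
MWL & $1.00$ & $0.87$ & $0.69$ & $2-\sqrt2$
\end{tabular}
\end{center}

\section{Future Work}

Our reduction to sorted plans uses the symmetry of the servers. With unequal
speeds the order of the queues may have to change along the way, and we do not
know whether an exact convex program exists. Proposition~\ref{p:stoch} concerns
large initial backlogs and makes no claim about steady-state delay. It would be
useful to know how well the fluid thresholds perform in steady state when they
are combined with a safety buffer against idling, as in the heuristics of
\cite{XHR}.

\section{Appendix}

\subsection{Proof of Proposition \ref{p:finite}}

We first express feasibility of $z^\mu$ by linear constraints. For
$\mu\in\mathcal M$ and $y\ge0$, put $\Lambda_k(y)=\int\min\{k-z_k,y\}\,d\mu$. The
path of $z^\mu$ is $S_k(t)=\int_t^T(k-z_k^\mu)\,ds$, and the integrand is
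nonnegative and nonincreasing. Hence
\[
\Lambda_k(y)=\min_{0\le t\le T}\{yt+S_k(t)\},\qquad
S_k(t)=\max_{y\ge0}\{\Lambda_k(y)-yt\}.
\]
So $z^\mu$ is feasible if and only if
\begin{equation}\label{e:feas}
\Lambda_k(y)\ge\Lambda_{k-1}(y)\qquad(1\le k\le n,\ y\ge0).
\end{equation}

Let $\delta=\varepsilon/(5n)$. Choose $O(n/\delta)$ points of $[0,n]$, including
$0$, $R$ and $n$, such that both $z$ and $G(z)$ change by at most $\delta$ between
neighbors. Add all their integer translates that lie in $[0,n]$. This gives a grid
$\Gamma$ with $O(n^2/\delta)$ points. The finite program minimizes $Q$ over the
measures in $\mathcal M$ that are supported on $\Gamma^n$ and satisfy
\eqref{e:feas}.

For such measures, each $\Lambda_k$ is linear between neighboring points of
$n-\Gamma$ and constant beyond $n$. So it suffices to impose \eqref{e:feas} for
$y\in n-\Gamma$. As variables we take the marginals of the pairs $(z_{i-1},z_i)$,
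and require consecutive pairs to agree on their common coordinate. Any such
family comes from a measure, by gluing the pairs as a Markov chain. There are at
most $n|\Gamma|^2$ variables, and $Q$ is convex in them by \eqref{e:M}.

If $\mu$ solves this program, then $z^\mu$ is feasible. Its threshold policy
empties the system by time $T$ and, by Lemma~\ref{l:rearr}, costs at most $Q(\mu)$.
It remains to bound the optimal value of the program.

Let $\mu^*$ be the occupation measure of the optimal plan. It satisfies
\eqref{e:feas}, and $Q(\mu^*)=V(\bu)$. Round each coordinate randomly to one of its
two neighbors in $\Gamma$ so as to preserve its mean, using the same uniform random
variable for all coordinates. For each value of this variable the rounding is
monotone and fixes $\Gamma$, so it maps $Z$ into $Z$. It preserves
$\int z_k\,d\mu^*$, and it preserves $\Lambda_k(y)$ for $y\in n-\Gamma$. The rounded
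measure therefore satisfies all the constraints.

Rounding changes each $r_i$ and each $\lambda_i$ by at most $2\delta$. Since
$\sum_ir_i\le n$ and $\sum_i\lambda_i\le n$, the sum over $i$ of the minima in
\eqref{e:Q} changes by at most $8n\delta$. Hence $Q$ increases by at most
\[
4n\delta T^2+2\delta TS_n(0)\le5n\delta T^2=\varepsilon T^2 .\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{p:stoch}}

Let $\xi_N$ be the measure on $[0,T]\times[0,\infty)$ that puts mass $1/N$ at
$(t/N,x)$ for each job of size $x$ arriving at a time $t\le NT$. By the strong law
of large numbers, almost surely $(1+x)\xi_N$ converges weakly to $(1+x)\xi$, where
$\xi=R\,dt\,F(dx)$. Fix a sample path on which this holds.

Any assignment splits $\xi_N$ into measures $\xi_{N,1},\dots,\xi_{N,n}$, one for
each server. The measures $(1+x)\xi_{N,i}$ are bounded and tight, so every
subsequence has a further subsequence along which they all converge. Their limits
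sum to $(1+x)\xi$, so they have the form $(1+x)p_i\,\xi$ for a fluid policy $p$.

Along this subsequence, the scaled cumulative work sent to each server converges
uniformly, because it is monotone and has a continuous limit. The reflection map
is continuous in the uniform norm, so the scaled backlogs $u_i^N$ converge
uniformly to the backlogs $u_i$ of $p$. Therefore
\[
\frac{C_N}{N^2}=\sum_i\int u_i^N(t-)\,d\xi_{N,i}\ \longrightarrow\
\int_0^T\sum_i\lambda_iu_i\,dt\ \ge\ V(\bu),
\]
where the inequality is from Lemma~\ref{l:plan}. This proves the lower bound.

Under the thresholds $h_k(t/N)$, the measure $\xi_{N,i}$ is the restriction of
$\xi_N$ to the region between two monotone curves. Since $F$ is continuous, the
boundary of this region has $\xi$-measure zero. The limit $p$ is then the optimal
threshold policy along the whole sequence, and its cost is $V(\bu)$. \qed

\begin{thebibliography}{99}
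\bibitem{XHR} R.~Xie, E.~Hyyti\"a, and R.~Righter, ``Size-aware dispatching to
fluid queues,'' arXiv:2509.21693, 2025.
\bibitem{toomuch} E.~Hyyti\"a, P.~Jacko, and R.~Righter, ``Routing with too much
information?'' \emph{Queueing Systems}, vol.~100, pp.~441--443, 2022.
\bibitem{towards} E.~Hyyti\"a and R.~Righter, ``Towards the optimal dynamic
size-aware dispatching,'' \emph{Performance Evaluation}, vol.~164, 102396, 2024.
\bibitem{sita} M.~Harchol-Balter, M.~Crovella, and C.~Murta, ``On choosing a task
assignment policy for a distributed server system,'' \emph{J. Parallel and
Distributed Computing}, vol.~59, pp.~204--228, 1999.
\bibitem{feng} H.~Feng, V.~Misra, and D.~Rubenstein, ``Optimal state-free,
size-aware dispatching for heterogeneous M/G/-type systems,'' \emph{Performance
Evaluation}, vol.~62, pp.~475--492, 2005.
\bibitem{dice} E.~Hyyti\"a and R.~Righter, ``On sequential dispatching
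policies,'' in \emph{Proc. ITNAC}, 2022.
\bibitem{card} R.~Xie, I.~Grosof, and Z.~Scully, ``Heavy-traffic optimal size-
and state-aware dispatching,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.},
vol.~8, no.~1, 2024.
\bibitem{smith} W.~E. Smith, ``Various optimizers for single-stage production,''
\emph{Naval Research Logistics Quarterly}, vol.~3, pp.~59--66, 1956.
\bibitem{skutella} M.~Skutella, ``Convex quadratic and semidefinite programming
relaxations in scheduling,'' \emph{J. ACM}, vol.~48, pp.~206--242, 2001.
\bibitem{cole} R.~Cole, J.~R. Correa, V.~Gkatzelis, V.~Mirrokni, and N.~Olver,
``Inner product spaces for MinSum coordination mechanisms,'' in \emph{Proc.
STOC}, pp.~539--548, 2011.
\bibitem{lorentz} G.~G. Lorentz, ``An inequality for rearrangements,''
\emph{American Mathematical Monthly}, vol.~60, pp.~176--179, 1953.
\bibitem{tchen} A.~H. Tchen, ``Inequalities for distributions with given
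marginals,'' \emph{Annals of Probability}, vol.~8, pp.~814--827, 1980.
\bibitem{bauerle} N.~B\"auerle, ``Asymptotic optimality of tracking policies in
stochastic networks,'' \emph{Annals of Applied Probability}, vol.~10, 2000.
\bibitem{maglaras} C.~Maglaras, ``Discrete-review policies for scheduling
stochastic networks: trajectory tracking and fluid-scale asymptotic
optimality,'' \emph{Annals of Applied Probability}, vol.~10, 2000.
\end{thebibliography}

\end{document}
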